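# NEWTON METHOD NEED NOT BE ATTRACTED TO CRITICAL LAGRANGE MULTIPLIERS: STABLE CYCLES, DIVERGENCE, AND ARBITRARY DUAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On problems with degenerate constraints, the Newton–Lagrange (SQP) method is expected to converge slowly because its dual iterates are attracted to a critical multiplier. We show that this picture can fail in a stable way. Consider problems with at least two equality constraints whose Jacobian vanishes at the solution. In a suitable dimension there is an open set of such problems, and an open set of starting points for each, for which all subproblems are strictly convex and the dual sequence approaches a cycle of three multipliers satisfying the second-order sufficient condition. Primal convergence is linear, with an average ratio that can be placed arbitrarily close to any number in $(0,1)$. For another open set of problems, the primal iterates are repelled from the solution. Moreover, for suitable fully quadratic problems with two constraints, a fixed number of Newton steps approximates, in appropriate coordinates, any prescribed smooth map of a ball. In contrast, for a fully quadratic problem with one constraint, the iterates converge whenever the Hessians of the Lagrangian stay positive definite.

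**Key words:** degenerate constraints, critical Lagrange multiplier, Newton method, SQP, attracting cycle.

**AMS subject classifications.** 49M15, 90C55, 37N40.

## 1 Introduction

Critical Lagrange multipliers [3] provide the accepted explanation of the slow convergence of Newton-type methods on degenerate problems. Convergence of the dual sequence to a noncritical multiplier is atypical, and in computations the sequence usually goes to a critical one when such multipliers exist [5, 6, 7]. Local attraction to critical multipliers was proved for fully quadratic problems by Uskov [13] and by Izmailov and Uskov [8]. Local attraction to critical solutions of nonlinear equations was established in [4].

These results do not say what happens away from the critical set. In [8, Section 4], the ideal result is described as the statement that all dual accumulation points are critical. It is also pointed out there that [8, Example 2.2] contradicts this statement, at least numerically. However, nonconvergence in that example is proved only for a null set of starting points, and no multiplier satisfies the second-order sufficient condition. One could therefore still hope that the ideal result holds for generic problems, near a true minimizer, and for almost all starting points.

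We show that this is not so, already for two constraints with vanishing Jacobian and sufficiently many variables. On open sets of problems and starting points, the dual sequence can approach a cycle of multipliers that all satisfy the second-order sufficient condition (Theorem 3.1). The primal sequence then either converges linearly, possibly arbitrarily slowly, or is driven away from the solution. Thus slow convergence need not involve critical multipliers, and even primal convergence cannot be taken for granted. Theorem 4.1 shows that cycles are only the simplest possibility: for fully quadratic problems, the method can reproduce any smooth dynamics with any prescribed accuracy.

For general equations, divergence and chaos of Newton method near irregular singularities were described by Griewank and Osborne [2]. Open sets of problems or starting points have been used to disprove the expected behavior of other iterations in [1, 9, 10]. Our construction is different: we stabilize an explicit cycle by adding variables that act as a feedback controller. It uses three ideas from elsewhere: stabilization by interpolation with invertible elements [14], computation of polynomials by state-affine systems [11], and universality of rescaled iterates [12]. The versions needed here are proved below.

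## 2 Preliminaries

Consider the problem
$$\text{minimize}\quad f(x)\quad\text{subject to}\quad h(x)=0,\tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are twice continuously differentiable near $0$, and vanish at $0$ together with their first derivatives. Every $\lambda\in\mathbb R^l$ is then a Lagrange multiplier at $0$. Set
$$A=f''(0),\qquad B_j=h_j''(0),\qquad H(\lambda)=A+\sum_j\lambda_jB_j.$$
We call $(A,B_1,\dots,B_l)$ the *quadratic part* of the problem. The problem is *fully quadratic* if $f$ and the $h_j$ are quadratic forms.

A multiplier is critical if $\det H(\lambda)=0$. It satisfies the second-order sufficient condition if $H(\lambda)\succ0$. If $A\succ0$ and $B_1\ne0$, as in all our constructions, then $0$ is a strict local minimizer and critical multipliers exist.

We study Newton method for the Lagrange system of (2.1). A step from $(x^k,\lambda^k)$ is called *regular* if the Hessian of the Lagrangian at this point is positive definite and $\operatorname{rank}h'(x^k)=l$. Such a step is uniquely defined, and it is the SQP step for a strictly convex subproblem. In the fully quadratic case the iteration reads
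$$H(\lambda^k)(x^{k+1}-x^k)+H(\lambda^{k+1})x^k=0,\qquad \langle B_jx^k,\,2x^{k+1}-x^k\rangle=0,\quad j=1,\dots,l.\tag{2.2}$$
It is homogeneous in $x$, and it depends only on the affine family of matrices $H(\lambda)$, not on its parametrization.

We number the components of $x$ from $0$, and $e_i$ denotes a coordinate vector. Let $\Pi=\{(x,\lambda)\mid x_0=1\}$. The *return map* of a fully quadratic problem is
$$\Phi:\Pi\to\Pi,\qquad \Phi(x^0,\lambda^0)=(x^3/x^3_0,\ \lambda^3),$$
wherever this makes sense. Everything below is built on the following example.

**Example 2.1** Let $n=3$, with indices taken modulo $3$, and let $\rho\in(-\infty,-2]\cup(0,1)$. Define symmetric matrices $G_i$ by $\langle G_ix,x\rangle=2x_i(\rho x_i+x_{i+1})$, and set
$$H_k=\frac{(1-\rho)(1+2\rho)}{\rho}I+2(1+\rho)G_k+G_{k+1}+(1+\rho)G_{k+2}.$$
These matrices are obtained by cyclic shifts of coordinates from
$$H_0=\begin{pmatrix}1+\rho^{-1}+2\rho+4\rho^2&2+2\rho&1+\rho\\ 2+2\rho&1+\rho^{-1}&1\\ 1+\rho&1&1+\rho^{-1}+2\rho^2\end{pmatrix}.$$
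Completing squares in the order $x_1,x_0,x_2$ gives the pivots
$$1+\rho^{-1},\qquad \frac{(1-\rho)(1+2\rho)}{\rho},\qquad 1+\rho^{-1}+2\rho^2-\frac{\rho(1-\rho)}{1+2\rho}-\frac{\rho}{1+\rho}.$$
All three are positive. In the last one, the two subtracted terms are less than $1$ if $0<\rho<1$, and are at most $|\rho|$ and $2$ if $\rho\le-2$. Hence $H_k\succ0$.

Take the fully quadratic problem with $A=H_0$, $B_1=H_1-H_0$, $B_2=H_2-H_0$. The span of $B_1,B_2$ consists of all $\sum\pi_iG_i$ with $\sum\pi_i=0$. We have
$$H_1e_0=H_0(e_0-\rho e_1),\qquad \langle G_ie_0,\,2\rho e_1-e_0\rangle=0\quad\forall\,i.$$
By cyclic symmetry, (2.2) therefore has the trajectory
$$x^k=\rho^ke_k,\qquad \lambda^k=\hat\lambda^k,\tag{2.3}$$
where $\hat\lambda^k$ runs periodically through $(0,0)$, $(1,0)$, $(0,1)$. Its steps are regular, since $\sum\pi_iG_ie_0=(2\rho\pi_0,\pi_0,\pi_2)$ vanishes only for $\pi=0$ when $\sum\pi_i=0$.

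The cycle (2.3) need not be attracting. In Section 3 we make it attracting by adding variables, but no constraints. Section 4 uses the same construction to obtain arbitrary dynamics. Section 5 treats the case of a single constraint.

## 3 Attracting cycles of noncritical multipliers

We first linearize the iteration of Example 2.1. Near the $k$th point of (2.3), use the coordinates
$$\zeta=(x_{k+1}/x_k,\ x_{k+2}/x_k,\ \pi_k,\ \pi_{k+1}),\qquad\text{where } H(\lambda)=H_k+\sum\pi_iG_i.$$
Let $(s,\pi)$, with $s_0=0$, be a variation of the point with $k=0$, and let $(\tilde s,\tilde\pi)$ be the resulting variation of the next point. By (2.2),
$$H_0\tilde s+(H_1-H_0)s+\sum_i\pi_iG_i(\rho e_1-e_0)+\sum_i\tilde\pi_iG_ie_0=0,\tag{3.1}$$
$$\langle G_ie_0,\tilde s\rangle+\langle G_i(\rho e_1-e_0),s\rangle\ \text{ does not depend on } i.\tag{3.2}$$
This defines the linear map
$$M_1:\ \zeta=(s_1,s_2,\pi_0,\pi_1)\mapsto(\tilde s_2/\rho,\ \tilde s_0/\rho,\ \tilde\pi_1,\ \tilde\pi_2).$$
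By symmetry, the derivative of the return map is $M=M_1^3$.

Set $z_0=\rho^{-3}$. Define $\ell\in\mathbb R^4$ so that $\langle\ell,\zeta\rangle$ is $z_0$ times the variation of $\lambda_2^1-\lambda_2^0$. Let $w\in\mathbb R^4$ be the change of $\zeta$ at $k=3$ caused by putting $e_0+\rho e_2$ in the right-hand side of the linearized first equation in (2.2) for $k=2$. Finally, set
$$\Delta(z)=\det(zI-M),\qquad \nu(z)=\langle\ell,\ \operatorname{adj}(zI-M)\,w\rangle.$$

**Lemma 3.1** *For all but finitely many $\rho$, the polynomials $\Delta(z)$ and $(z-z_0)\nu(z)$ are coprime.*

**Proof.** Coprimality means that $\det\big((M-z_0I)\nu(M)\big)\neq0$. This determinant is a rational function of $\rho$, so it suffices to consider $\rho=1/2$. Then (3.2) and (3.1) become
$$\tilde s_0+\tilde s_1-s_1=\tfrac12(s_1+s_2)=\tilde s_2-s_2,$$
$$\begin{aligned}
5\tilde s_0+3\tilde s_1+\tfrac32\tilde s_2-\tfrac32s_1-\tfrac12s_2-\tfrac12\pi_0+\tilde\pi_0&=0,\\
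3\tilde s_0+3\tilde s_1+\tilde s_2+2s_1+2s_2-\pi_0+\tfrac12\pi_1+\tilde\pi_0&=0,\\
\tfrac32\tilde s_0+\tilde s_1+\tfrac72\tilde s_2+2s_1-\tfrac12s_2+\tfrac12\pi_1-\pi_2+\tilde\pi_2&=0.
\end{aligned}$$
Solving these equations gives
$$M_1=\frac1{16}\begin{pmatrix}16&48&0&0\\52&28&-8&8\\209&171&-2&34\\-97&-91&-14&-26\end{pmatrix},$$
and $16\det(zI-M_1)=16z^4-16z^3-41z^2+136z+106$.

Modulo $5$ this polynomial is $z^4-z^3-z^2+z+1$, which has no linear or quadratic factor. Its roots $\theta$ thus lie in $\mathbb F_{625}\setminus\mathbb F_{25}$. If $\theta^3\in\mathbb F_{25}$, then $\theta^{72}=1$, and hence $\theta^{24}=1$ because $\gcd(72,624)=24$. This is impossible. Therefore $\Delta$ is irreducible modulo $5$, and hence over $\mathbb Q$.

The rational vectors $\ell$ and $w$ are nonzero. If $\ell=0$, then $\tilde\pi-\pi$ would always be proportional to the coefficient vector $(-3/2,2,-1/2)$ of $B_1$. But $\zeta=(1,0,0,0)$ gives $\tilde\pi_0=-7$ and $\tilde\pi_2=-97/16$. If $w=0$, then by symmetry (3.1) with a nonzero right-hand side, together with (3.2), would have a solution with $s=0$, $\pi=\tilde\pi=0$ and $\tilde s_0=\tilde s_2=0$. But then (3.2) gives $\tilde s_1=0$, a contradiction.

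By irreducibility, the vectors $M^jw$ span $\mathbb R^4$, so $\nu\ne0$. Since $\nu$ is a rational polynomial of degree at most $3$ and $z_0=8$ is rational, the assertion follows. ∎

From now on, $\rho$ is chosen so that the conclusion of Lemma 3.1 holds.

**Lemma 3.2** *For any $\delta>0$ there exist a polynomial $a(z)=\prod_{j=1}^N(z-\alpha_j)$ with real $\alpha_j$, and a real polynomial $b$ with $\deg b<N$, such that all roots of*
$$\chi(z)=a(z)\Delta(z)-(z-z_0)b(z)\nu(z)$$
*have modulus less than $\delta$.*

**Proof.** Put $\Delta^*(t)=t^4\Delta(1/t)$ and $\nu^*(t)=t^5(1/t-z_0)\nu(1/t)$. These polynomials are coprime, with $\Delta^*(0)=1$ and $\nu^*(0)=0$. In the algebra $\mathcal A=\mathbb R[t]/(\nu^*)$, the invertible elements equal to $1$ at $t=0$ form a commutative Lie group with Lie algebra $t\mathcal A$.

Let $\Gamma$ be the subgroup generated by the elements $1-\beta t$ with $|\beta|<\delta$, where we may assume $\delta$ to be small. The derivatives $-t/(1-\beta t)$ of $\log(1-\beta t)$ with respect to $\beta$ span $t\mathcal A$. Hence $\Gamma$ is open, and it contains the identity component of the group.

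This component contains $(1-\gamma t)(1-\bar\gamma t)$ whenever $\gamma\in\mathbb C\setminus\{0\}$ and $\nu^*(1/\gamma)\ne0$. Indeed, $\gamma$ can be moved to $0$ while avoiding finitely many points. Consequently, $\Delta^*$ multiplied by all of its real linear factors $1-\gamma t$ belongs to $\Gamma$. Clearing denominators, we obtain
$$\Delta^*(t)\prod_j(1-\alpha_jt)-\nu^*(t)b^*(t)=\prod_j(1-\beta_jt)$$
with real $\alpha_j$, with $|\beta_j|<\delta$, and with a real polynomial $b^*$. Take $N$ larger than all the degrees involved, adding factors with $\alpha_j=0$. Substituting $t=1/z$ and multiplying by $z^{N+4}$ completes the proof. ∎

Let $F:\mathbb R^m\to\mathbb R^m$ and $r:\mathbb R^m\to\mathbb R$ be smooth. We call the pair $(F,r)$ *realizable* if, for any compact $\mathcal K\subset\mathbb R^m$ and any $\delta>0$, there exist a fully quadratic problem with $l=2$ and $A\succ0$, a diffeomorphism identifying its $\Pi$ with $\mathbb R^m$, and a number $C$, such that for all starting points in $\mathcal K$:

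(i) the first three steps are regular, and the iterates with $k\le3$ are within $\delta$ of (2.3), extended by zero primal components;

(ii) $\Phi$ and $\Phi'$ are within $\delta$ of $F$ and $F'$;

(iii) $C(\lambda_2^1-\lambda_2^0)$ is within $\delta$ of $r$.

Realizability is preserved by smooth changes of coordinates, and by limits in the $C^1$ norm on compact sets. In what follows, the superscript $+$ denotes the image under $F$.

**Proposition 3.1** *Let $\Sigma$ and $\Theta$ be symmetric matrices of the same size, with $\Theta\succ0$, and let $\kappa$ and $c$ be vectors of this size. Then the following pair is realizable, where $U$ and $V$ are scalar:*
$$r=\langle\ell,\zeta\rangle,\qquad Y^+=(\Sigma+r\Theta)Y+\kappa,\qquad \zeta^+=M\zeta+\langle c,\,Y^+-z_0Y\rangle w,\qquad U^+=V^+=0.\tag{3.3}$$

**Proof.** Let $S$ be symmetric, let $\Lambda\succ0$, and set $\phi(x)=x_0+\rho x_2$. Add to the variable $x\in\mathbb R^3$ a vector $y$ and scalars $u,v$. For small $\varepsilon>0$ set
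$$\begin{aligned}
f&=\tfrac12\langle H_0x,x\rangle+\tfrac12(\|y\|^2+u^2+v^2),\\
h_1&=\tfrac12\langle(H_1-H_0)x,x\rangle+\tfrac12\varepsilon^7\langle Sy,y\rangle+\varepsilon u(\langle c,y\rangle+v)+\varepsilon^{18}x_0\langle\kappa,y\rangle,\\
h_2&=\tfrac12\langle(H_2-H_0)x,x\rangle+\tfrac12\varepsilon^{-7}\langle\Lambda y,y\rangle+\varepsilon v\,\phi(x).
\end{aligned}\tag{3.4}$$
For a linear function $p$ of the primal variables, write $[p]_j=\lambda_j^kp^{k+1}+(\lambda_j^{k+1}-\lambda_j^k)p^k$. The components of the first equation in (2.2) corresponding to $y,u,v$ are
$$\begin{aligned}
y^{k+1}+\varepsilon^7S[y]_1+\varepsilon c[u]_1+\varepsilon^{18}\kappa[x_0]_1+\varepsilon^{-7}\Lambda[y]_2&=0,\\
u^{k+1}+\varepsilon[\langle c,y\rangle+v]_1&=0,\\
v^{k+1}+\varepsilon[u]_1+\varepsilon[\phi(x)]_2&=0.
\end{aligned}\tag{3.5}$$

Write the deviations of $(x^k,\lambda^k)$ from (2.3) as $\varepsilon^{14}$ times new variables, and rescale the other variables as follows:

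| | $y^k$ | $u^k$ | $v^k$ |
|---|---|---|---|
| $k=0,3$ | $\varepsilon^{11}Y^k$ | $\varepsilon^{18}U^k$ | $\varepsilon^{14}V^k$ |
| $k=1$ | $\varepsilon^{18}Y^k$ | $\varepsilon^{12}U^k$ | $\varepsilon^{14}V^k$ |
| $k=2$ | $\varepsilon^{11}Y^k$ | $\varepsilon^{12}U^k$ | $\varepsilon^{13}V^k$ |

Below, $O(\varepsilon^j)$ means $\varepsilon^j$ times a polynomial in $\varepsilon$ and the rescaled variables. Up to terms $O(\varepsilon^{14})p^k$ and $O(\varepsilon^{14})p^{k+1}$, the pair $([p]_1,[p]_2)$ equals
$$(p^0,\ 0),\qquad(p^2-p^1,\ p^1),\qquad(0,\ p^3-p^2)$$
for $k=0,1,2$, respectively. Moreover, $\phi(x^1)$ and $\phi(x^3-x^2)$ are $O(\varepsilon^{14})$, so $[\phi(x)]_2=O(\varepsilon^{14})$ in all three steps.

Set $\tilde r=\varepsilon^{-14}(\lambda_2^1-\lambda_2^0)$, and divide each equation in (3.5) by the lowest power of $\varepsilon$ occurring in it. Up to terms $O(\varepsilon)$, we obtain
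$$\begin{array}{llll}
k=0:&Y^1=-(S+\tilde r\Lambda)Y^0-\kappa,&U^1=-\langle c,Y^0\rangle,&V^1=0,\\
k=1:&Y^2=-\Lambda Y^1,&U^2=-\langle c,Y^2\rangle,&V^2=U^1-U^2,\\
k=2:&\Lambda(Y^3-Y^2)=0,&U^3=0,&V^3=0.
\end{array}\tag{3.6}$$

The remaining Newton equations are those of Example 2.1 with additional terms. The equation corresponding to $x$ acquires
$$\varepsilon[v]_2(e_0+\rho e_2)+\varepsilon^{18}\langle\kappa,[y]_1\rangle e_0.$$
This is $O(\varepsilon^{15})$ for $k=0,1$, and it equals $-\varepsilon^{14}V^2(e_0+\rho e_2)+O(\varepsilon^{15})$ for $k=2$.

The linearized constraints acquire only terms $O(\varepsilon^{15})$. Indeed, the terms involving $\varepsilon^{-7}\Lambda$ have order at least $\varepsilon^{-7+22}$. The expression $\varepsilon\big(v^k\phi(x^{k+1}-x^k)+v^{k+1}\phi(x^k)\big)$ is $O(\varepsilon^{15})$, because $v^2$ is multiplied only by $\phi(x^1)$ or $\phi(x^3-x^2)$. The terms coming from $h_1$ are of higher order.

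After division by $\varepsilon^{14}$, these equations thus reduce at $\varepsilon=0$ to the linearization of Example 2.1, with the right-hand side $V^2(e_0+\rho e_2)$ for $k=2$. Each rescaled step is a linear system with polynomial coefficients, and it is block triangular and nonsingular at $\varepsilon=0$. The rescaled steps therefore converge, with all derivatives and uniformly on compact sets, as $\varepsilon\to0$.

At each of the three iterates, the Hessian of the Lagrangian is bounded below by $\operatorname{diag}(H_k,I)-o(1)I$. Hence the steps are regular, and (i) holds.

To obtain the return map we divide by $x_0^3=\rho^3+O(\varepsilon^{14})$. By (3.6), and since $z_0\tilde r\to\langle\ell,\zeta\rangle=r$, the limit map is
$$Y^+=(z_0\Lambda S+r\Lambda^2)Y+z_0\Lambda\kappa,\qquad \zeta^+=M\zeta+\rho^3\langle c,\,Y^+-z_0Y\rangle w,\qquad U^+=V^+=0.$$
Substituting $\Lambda^{1/2}Y$ for $Y$ replaces $z_0\Lambda S$ by $z_0\Lambda^{1/2}S\Lambda^{1/2}$. Since $S$, $\Lambda$, $\kappa$ and $c$ are arbitrary, this gives (3.3). ∎

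The symmetry and positivity requirements can now be relaxed. Assign an integer level to each component of $Y$. We say that a matrix is *raising* if its $(i,j)$ entry vanishes unless the level of $i$ exceeds the level of $j$ by exactly one.

**Corollary 3.1** *The pair (3.3) is realizable if $\Theta$ is raising and $\Sigma=\Sigma_0+\Sigma_1$, with $\Sigma_0$ diagonal and $\Sigma_1$ raising.*

**Proof.** For $\tau>0$ consider the matrices $\Sigma+\tau^2\Sigma_1^{\mathrm T}$ and $\Theta+\tau^2\Theta^{\mathrm T}+\sqrt\tau I$. Multiplying each component of level $i$ by $\tau^i$ transforms them into
$$\Sigma_0+\tau(\Sigma_1+\Sigma_1^{\mathrm T}),\qquad \sqrt\tau I+\tau(\Theta+\Theta^{\mathrm T}).$$
For small $\tau$, Proposition 3.1 applies. It remains to let $\tau\to0$. ∎

We are ready for the first main result.

**Theorem 3.1** *Let $l\ge2$, $q\in(0,1)\cup[2,\infty)$ and $\delta>0$. Then there exist $n$, a nonempty open set $\mathcal O$ of quadratic parts with $A\succ0$, and an open cone $\mathcal C\subset\mathbb R^n\setminus\{0\}$ covering a fraction greater than $1-\delta$ of the unit sphere, with the following properties.*

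*To each element of $\mathcal O$ there correspond three distinct multipliers $\bar\lambda^0,\bar\lambda^1,\bar\lambda^2$ with $H(\bar\lambda^j)\succ0$, and a number $\bar q$ with $|\bar q-q|<\delta$ and $(\bar q-1)(q-1)>0$. For any problem (2.1) with this quadratic part, and any $x^0\in\mathcal C$ and $\|\lambda^0\|\le1$:*

(a) *Suppose that the problem is fully quadratic, or that $q<1$ and $\|x^0\|$ is below a threshold depending only on the problem. Then all Newton steps are regular, and*
$$\lim_{m\to\infty}\lambda^{3m+j}=\bar\lambda^j,\quad j=0,1,2,\qquad \lim_{k\to\infty}\frac{\|x^{k+3}\|}{\|x^k\|}=\bar q^{\,3}.$$

(b) *Suppose that $q\ge2$. Then there is a neighborhood of $0$, depending only on the problem, which the primal iterates leave after finitely many regular steps, however small $x^0$ is.*

**Proof.** Choose $\rho$ with $|\rho|$ close to $q$. Apply Lemma 3.2 so that the roots of $\chi$ lie in the open unit disc. In (3.3), take components $Y_0,\dots,Y_N$, where $Y_j$ has level $j$, and set
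$$Y_0^+=1,\qquad Y_1^+=\alpha_1Y_1+rY_0,\qquad Y_j^+=\alpha_jY_j+Y_{j-1},\quad j=2,\dots,N.\tag{3.7}$$
Let $c_0=0$, and define $c_1,\dots,c_N$ by
$$\sum_{j=1}^Nc_j\prod_{i\le j}(z-\alpha_i)^{-1}=\frac{b(z)}{a(z)}.$$
This system is realizable by Corollary 3.1.

When $Y_0=1$, the vector $\sigma=(\zeta,Y_1,\dots,Y_N)$ satisfies $\sigma^+=K\sigma$ for a constant matrix $K$. By the Schur complement formula,
$$\det(zI-K)=a(z)\Delta(z)\Big(1-(z-z_0)\frac{b(z)\nu(z)}{a(z)\Delta(z)}\Big)=\chi(z).$$
Hence $F$ has a fixed point at which $F'$ has spectral radius less than $1$. In a suitable norm, $F$ is a contraction mapping a closed ball around this point into its interior. By realizability, the same holds for the return map of some problem with $l=2$. This return map thus has a fixed point where its derivative has spectral radius less than $1$. The corresponding trajectory is regular and close to (2.3).

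To add a constraint, take a linear function $p$ equal to $1$ at the three linearly independent primal iterates $x^0,x^1,x^2$ of this trajectory. Introduce a new variable $z$, add $z^2/2$ to the objective, and impose $z\,p(x)=0$, with multiplier $\mu$. The new Newton equations are
$$p(x^k)z^{k+1}+p(x^{k+1}-x^k)z^k=0,\qquad z^{k+1}+p(x^k)\mu^{k+1}+p(x^{k+1}-x^k)\mu^k=0.$$
The old equations change only by terms quadratic in $(z,\mu)$. The trajectory persists with $z=\mu=0$ and remains regular. The linearized step $k=0$ annihilates $(z,\mu)$, so the spectral radius is unchanged. In this way we reach any $l\ge2$.

Choose a small closed ball $\mathcal U\subset\Pi$ around the fixed point, in a norm in which $\Phi$ is a contraction. For all nearby quadratic parts, the following remain true on $\mathcal U$: the three steps are regular, $\Phi$ is a contraction into the interior of $\mathcal U$, and $|x_0^3|$ is close to $|\rho|^3$. The fixed point of $\Phi$ defines $\bar\lambda^j$ and $\bar q^{\,3}=|x_0^3|$. For fully quadratic problems, (a) and (b) follow by homogeneity, for all starting points $(t\xi,\lambda)$ with $t\ne0$ and $(\xi,\lambda)\in\mathcal U$.

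For a general problem, Newton method started at $(t\xi,\lambda)$ is, after division of the primal iterates by $t$, Newton method for $t^{-2}f(t\,\cdot)$ and $t^{-2}h(t\,\cdot)$. As $t\to0$, these functions converge in $C^2$ on compact sets to the corresponding quadratic forms. Hence, for $|t|$ below some $t_0>0$, three steps are regular and lead to a point $(t^+\xi^+,\lambda^+)$ such that $(\xi^+,\lambda^+)\in\mathcal U$ and $|t^+/t|$ is close to $|\rho|^3$. Moreover, $(\xi^+,\lambda^+)=\Phi(\xi,\lambda)+o(1)$ uniformly as $t\to0$.

If $q\ge2$, then $|t|$ grows geometrically until it reaches $t_0$, which proves (b). If $q<1$, then $t\to0$, and we have a contraction subject to perturbations that tend to zero. Its iterates converge to the fixed point, which proves (a).

The admissible starting points include the product of an open symmetric cone and a ball around the first multiplier of the unperturbed cycle. An affine change of $\lambda$ turns this ball into the unit ball, and the new $A$ is again positive definite. Finally, make a nonsingular linear change of $x$ close to a rank-one map whose range meets the cone. The preimage of the cone then contains everything outside an arbitrarily thin conical neighborhood of a hyperplane. Newton method is invariant under both changes. ∎

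Since $\mathcal O$ is open, no genericity assumption on the quadratic part can exclude this behavior. The starting multiplier can be taken equal to $\bar\lambda^0$, so the starting points can be arbitrarily close to a primal-dual solution satisfying the second-order sufficient condition.

Convexification of subproblems does not change these trajectories, because all Hessians are already positive definite. Nor does the usual line search, if $\rho>0$ is small. Along (2.3), both $f(x^{k+1})$ and $\langle f'(x^k),x^{k+1}\rangle$ are $O(\rho^2)f(x^k)$, and $\|h(x^{k+1})\|_1=O(\rho^2)\|h(x^k)\|_1$. The same holds near the attracting cycle of (3.4), since $y,u,v$ make contributions of relative size $O(\varepsilon)$. Thus, for any Armijo constant less than $1/2$ and small enough $\rho$, the unit step is accepted for the penalty function $f+c\|h\|_1$ with every $c\ge0$.

The problems constructed here are badly scaled, and $\mathcal O$ may be very small. The theorem limits what can be proved about the method. It does not say how often such behavior occurs in practice.

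## 4 Arbitrary dual dynamics

So far we have used only the linearization of (3.3). We now use its bilinear term. A polynomial is called *multiaffine* if it has degree at most one in each variable.

**Lemma 4.1** *For any $\delta>0$ there exist an integer $J$, numbers $\gamma_0,\dots,\gamma_J$, not all zero, and a matrix $K$ with $\|K\|<\delta$, with the following property. For any $D>J$ and any multiaffine polynomial $P$ in $D-J$ variables, the pair*
$$r=\sum_{j=0}^J\gamma_jP(R_{j+1},\dots,R_{j+D-J}),\qquad R^+=(r,R_1,\dots,R_{D-1}),\qquad \theta^+=K\theta,\qquad \vartheta^+=0\tag{4.1}$$
*is realizable, where $R\in\mathbb R^D$, $\theta\in\mathbb R^J$, and $\vartheta$ has a suitable dimension.*

**Proof.** Take the system (3.7) and its matrix $K$, of size $J=N+4$. By Lemma 3.2 we can make the spectral radius of $K$ less than $\delta$. At the end, a linear change of $\theta$ gives $\|K\|<\delta$.

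Add components $Y_\beta$ indexed by the binary words $\beta$ of length $|\beta|\le D$, identifying the component of the empty word with $Y_0$. Give $Y_\beta$ the level $|\beta|$, and let
$$Y_{0\beta}^+=Y_\beta,\qquad Y_{1\beta}^+=rY_\beta.$$
Corollary 3.1 still applies. Let $\psi=\sum_{|\beta|=D}c_\beta Y_\beta$ be the contribution of the new components to $\langle c,Y\rangle$. When $Y_0=1$, we have
$$\sigma^+=K\sigma+(\psi^+-z_0\psi)\hat w,\qquad \hat w=(w,0).$$

Let $R_j$ be the component indexed by the word $0\ldots01$ of length $j$. Set $R^\beta=\prod_iR_i^{\beta_i}$ and $\vartheta_\beta=Y_\beta-R^\beta$. In particular, $\vartheta_\emptyset=Y_0-1$. Since $R^+=(rY_0,R_1,\dots,R_{D-1})$, we have
$$\vartheta_\emptyset^+=0,\qquad \vartheta_{0\beta}^+=\vartheta_\beta,\qquad \vartheta_{1\beta}^+=r(\vartheta_\beta-\vartheta_\emptyset R^\beta).\tag{4.2}$$

Write $P^{(j)}(R)=P(R_{j+1},\dots,R_{j+D-J})$, and expand
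$$\det(I-tK)=\sum_{j=0}^J\chi_jt^j,\qquad (1-z_0t)\operatorname{adj}(I-tK)\hat w=\sum_{j=0}^Jw_jt^j.$$
Choose the $c_\beta$ so that $\sum c_\beta R^\beta=\sum_j\chi_jP^{(j)}(R)$, and set
$$\theta=\sigma-\sum_jw_jP^{(j)}(R).$$

Suppose that all $\vartheta_\beta$ vanish. Then $P^{(j+1)}(R^+)=P^{(j)}(R)$ for $j<J$. Comparing coefficients in the identity
$$(I-tK)\sum_j w_jt^j=(1-z_0t)\sum_j\chi_jt^j\,\hat w$$
therefore gives $\theta^+=K\theta$. If also $\theta=0$, then $r$ is given by (4.1), with $\gamma_j=\langle(\ell,0),w_j\rangle$. These numbers are not all zero, because
$$\langle(\ell,0),\,(zI-K)^{-1}\hat w\rangle=a(z)\nu(z)/\chi(z)\not\equiv0.$$

The variables $R$, $\theta$, $U$, $V$, together with those $\vartheta_\beta$ that are not identically zero, form global polynomial coordinates. Substitute $\tau\theta$ for $\theta$ and $\tau^{D+2-|\beta|}\vartheta_\beta$ for $\vartheta_\beta$. By (4.2) and the preceding paragraph, the system converges to (4.1) as $\tau\to0$, with $U$ and $V$ included in $\vartheta$. ∎

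**Lemma 4.2** *Suppose that any two of the points $W_0,\dots,W_{T-1}$ differ in at least $T(p+1)$ coordinates. Let $Q_0,\dots,Q_{T-1}$ be multiaffine polynomials of degree at most $p$. Then there is a multiaffine polynomial $P$, depending linearly on the $Q_m$, such that for all $m$*
$$P(W_m+R)=Q_m(R)+O(\|R\|^{p+1}).$$

**Proof.** Fix $m$ and a set $\mathcal J$ of at most $p$ coordinates. For each $m'\ne m$, select $p+1$ coordinates in which $W_{m'}$ differs from $W_m$. By assumption, all selected coordinates can be taken distinct and outside $\mathcal J$.

Multiply the factors $R_i-(W_{m'})_i$ over all these selections, and the factors $R_i-(W_m)_i$ over $i\in\mathcal J$. The product is multiaffine and vanishes to order $p+1$ at each $W_{m'}$ with $m'\neq m$. Its lowest-order term at $W_m$ is a nonzero multiple of the monomial corresponding to $\mathcal J$. The Taylor coefficients of these products thus form a nonsingular triangular system. ∎

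**Theorem 4.1** *Let $g:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, $q\in(0,1)\cup[2,\infty)$, and $\delta>0$. Then there exist integers $n$ and $T$, a nonempty open set of fully quadratic problems with $l=2$ and $A\succ0$, smooth coordinates $(\xi,\omega)\in\mathbb R^d\times\mathbb R^{n+1-d}$ on $\Pi$, and an affine map $\mathcal L$, with the following properties. For each of these problems and all starting points with $\|\xi\|\le1$ and $\|\omega\|\le1$:*

(a) *the first $3T$ Newton steps are regular, and in each of them $\|x^{k+1}\|/\|x^k\|$ is within $\delta$ of $q$;*

(b) *the iterate $\Phi^T$ is within $\delta$, in the $C^1$ norm, of the map $(\xi,\omega)\mapsto(g(\xi),0)$;*

(c) $\|\mathcal L(\lambda^0,\dots,\lambda^{3T})-g(\xi)\|<\delta$.

**Proof.** Choose $\rho$ with $|\rho|$ close to $q$. By approximation, we may assume that $g$ is a polynomial of degree at most $p$, where $p\ge1$. Take $J$, $\gamma_j$ and $K$ from Lemma 4.1, with $\|K\|$ small. Set $T=(J+1)(p+1)d$, and take $D\ge J+T^2(p+1)$.

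The $R$-part of (4.1) is the recurrence
$$r_m=\sum_{j=0}^J\gamma_jP(r_{m-j-1},\dots,r_{m-j-D+J}).\tag{4.3}$$
We first show that, after rescaling, $P$ can be made to depend periodically on time.

Let $\bar\varphi_m=1$ if $T$ divides $m$, and $\bar\varphi_m=0$ otherwise. Set $\bar r_m=\sum_j\gamma_j\bar\varphi_{m-j}$. This sequence is nonzero, and it has runs of at least $T-J-1\ge T/2$ zeros. Hence its least period is $T$. The points
$$W_m=(\bar r_{m-1},\dots,\bar r_{m-D+J}),\qquad 0\le m<T,$$
therefore differ pairwise in every block of $T$ consecutive coordinates, and Lemma 4.2 applies.

Let $P_m$ be a $T$-periodic sequence of multiaffine polynomials of degree at most $p$. Apply Lemma 4.2 to $Q_m(R)=\bar\varphi_m+\tau P_m(R/\tau)$. The coefficients of the resulting polynomial $P$ are $O(\tau^{1-p})$. Consequently,
$$\tau^{-1}\big(P(W_m+\tau R)-\bar\varphi_m\big)=P_m(R)+O(\tau)$$
in $C^1$ on compact sets. In the variables $\tilde r_m=(r_m-\bar r_m)/\tau$, recurrence (4.3) thus converges, as $\tau\to0$, to
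$$\tilde r_m=\sum_{j=0}^J\gamma_jP_{m-j}(\tilde r_{m-j-1},\dots,\tilde r_{m-j-D+J}).\tag{4.4}$$

We now choose the $P_m$. Let $P_m=0$ unless $J+1$ divides $m$. Fix $j_0$ with $\gamma_{j_0}\neq0$, and set $Z_i=\tilde r_{i(J+1)+j_0}$. For $i\ge0$, equation (4.4) says that $Z_i$ is $\gamma_{j_0}$ times the value of $P_{i(J+1)}$. For $0\le i<(p+1)d$, we can therefore make $Z_i$ any multiaffine polynomial of degree at most $p$ in $Z_{-d},\dots,Z_{i-1}$.

Let $\xi=(Z_{-d},\dots,Z_{-1})$; these are coordinates of the initial state. Let $Z_0,\dots,Z_{pd-1}$ consist of $p$ copies of each component of $\xi$. Every component of $g(\xi)$ is a multiaffine polynomial in these copies. We may thus arrange that
$$(Z_{pd},\dots,Z_{(p+1)d-1})=g(\xi).\tag{4.5}$$

After $T$ steps, the left-hand side of (4.5) occupies the position of $\xi$. The other components of the state are either newly computed functions of $\xi$, or old components shifted by $T$ positions. The $T$-step map of (4.4) therefore has the form
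$$(\xi,\omega')\mapsto(g(\xi),\ G(\xi)+\mathcal N\omega'),$$
with $G$ polynomial and $\mathcal N$ nilpotent. A linear change of $\omega'$ makes $\|\mathcal N\|$ arbitrarily small. A further scalar rescaling makes $G$ arbitrarily small in $C^1$ on the unit ball. Set $\omega=(\omega',\theta,\vartheta)$.

Fix $\tau$ small enough. Apply realizability of (4.1), with sufficiently high accuracy, on a compact neighborhood of the first $T$ iterates of the set $\|\xi\|\le1$, $\|\omega\|\le1$. Properties (i) and (ii) give (a) and (b). By (iii), each $\tilde r_m$ is approximated by an affine function of $\lambda_2^{3m+1}-\lambda_2^{3m}$, so (4.5) gives (c). All these conditions are strict inequalities on a compact set, and hence they persist for nearby problems. ∎

If $g$ maps the unit ball into its interior and $\delta$ is small, the theorem applies repeatedly. The entire dual sequence then stays in a compact set on which $H(\lambda)\succ0$, and by (c) it displays an approximate orbit of $g$.

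For instance, take $d=2$, and let $g(\xi)=\xi^2/(2|\xi|^2)$, in complex notation, on the annulus $1/4\le|\xi|\le3/4$. For small $\delta$, the map $\Phi^T$ sends the product of this annulus and the unit ball into its interior. It also preserves and expands a cone around the angular direction. Every trajectory from this set then has a positive Lyapunov exponent, while no dual accumulation point is critical.

## 5 The case of a single constraint

For fully quadratic problems, the assumption $l\ge2$ in the results above cannot be dropped. With one constraint and regular steps, slow convergence is indeed always due to a critical multiplier. The midpoints appearing below were identified for $n=2$ in [8, Section 4].

**Proposition 5.1** *Consider a fully quadratic problem with $l=1$, and an infinite Newton trajectory all of whose steps are regular. Then $x^k\to0$, and one of the following holds:*

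(a) *$\lambda^k$ converges to a critical multiplier, and $\|x^{k+1}\|/\|x^k\|\to1/2$;*

(b) *$\lambda^k$ converges to the midpoint of two critical multipliers, and $\|x^{k+1}\|/\|x^k\|\to0$.*

**Proof.** Since $H(\lambda^0)\succ0$, we can diagonalize $A$ and $B_1$ simultaneously. Components in $\ker B_1$ vanish after one step. Discard these and all other zero components. After scaling, the remaining diagonal entries of $H(\lambda^k)$ are $|\mu_i-\lambda^k|$. Here the $\mu_i$ are critical multipliers, and the sign of $\mu_i-\lambda^k$ does not depend on $k$. With $\eta_k=\lambda^{k+1}-\lambda^k$, equations (2.2) give
$$x_i^{k+1}=\frac{\eta_kx_i^k}{\mu_i-\lambda^k},\qquad \eta_k=\frac{\sum_i\operatorname{sign}(\mu_i-\lambda^k)(x_i^k)^2}{2\sum_i(x_i^k)^2/|\mu_i-\lambda^k|}.\tag{5.1}$$

If all $\mu_i$ lie on one side of $\lambda^k$, then $\lambda^k$ moves monotonically towards them. So $\{\lambda^k\}$ is bounded in all cases. By (5.1), on each side the components corresponding to the nearest $\mu_i$ dominate the others, at a geometric rate. In the one-sided case it follows that $\eta_k/(\mu-\lambda^k)\to1/2$ for the nearest value $\mu$, which gives (a).

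In the two-sided case, we may assume that the nearest values are $\pm1$. Let $\omega_k$ be the sum of $(x_i^k)^2$ over $\mu_i=1$, divided by the same sum over $\mu_i=-1$. Set $d_\pm=1\mp\lambda^k$ and $p_k=(\omega_k-1)/(\omega_k+1)$. Then (5.1) yields
$$\omega_{k+1}=\omega_k\frac{d_-^2}{d_+^2},\qquad \lambda^{k+1}=p_{k+1}\,\frac{\omega_kd_-^2+d_+^2}{2(\omega_kd_-+d_+)}+o(1).\tag{5.2}$$
The last fraction is half of a weighted mean of $d_-$ and $d_+$. It lies in $(0,1)$, and it is at least $1/2$ when $\lambda^k\ge0$ and $\omega_k\ge1$.

If $\lambda^k\to0$, then $\eta_k\to0$, and (b) follows from (5.1). Otherwise, by symmetry, there is $\delta>0$ such that $\lambda^k\ge2\delta$ for arbitrarily large $k$. For such $k$, (5.2) gives $p_k\ge\delta$. For all large $k$, (5.2) also shows that the two inequalities $\lambda^k\ge\delta/4$ and $p_k\ge\delta$ pass from $k$ to $k+1$. Hence $\omega_k\to\infty$. Then (5.1) gives $\eta_k/(1-\lambda^k)\to1/2$, and (a) follows. ∎

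Proposition 5.1 does not cover trajectories along which $H(\lambda^k)$ is not positive definite. We do not know whether, for one constraint and a strict minimizer, such trajectories can have noncritical dual accumulation points for a set of starting points of positive measure.
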